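\documentclass[oneside,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\1}{\mathds{1}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}

\title{Attainable covariance functions of mosaic random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random fields that are constant on the cells cut out by a random number of i.i.d.\ random sets. For cell values independent of the sets, we extend the moment formula of Schwab, Schlather and Potthoff to all assignment rules, and we determine all resulting correlation functions when the coverage probability is constant. If the values may depend on the sets and the number of sets is unbounded, we show that the attainability of a covariance function depends only on its reproducing kernel Hilbert space. In this setting we characterize the attainable non-constant, continuous, isotropic covariance functions in dimension $d\geq2$. For uniformly centered caps on $\Sp^d$ whose radius has a density, they are exactly those whose Schoenberg coefficients satisfy $\liminf\ell^2b_\ell>0$. For uniform half-spaces, a function is attainable on all balls of $\R^d$ exactly when it dominates a positive multiple of the exponential covariance on each ball.
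\end{abstract}

\begin{center}\small
\emph{Keywords:} Random Mosaic; Covariance Function; Realizability; Schoenberg Coefficients\\
\emph{2020 MSC:} Primary 60G60; Secondary 60D05, 42A82, 46E22
\end{center}

\section{Introduction}

A \emph{mosaic random field} arises when a space $M$ is cut into random cells and each cell receives a random value. The Poisson hyperplane, random token and dead leaves models are classical instances \cite{Lan02}. A realization with finitely many cells can be evaluated at any location without a grid, which makes such fields attractive for simulation. One would therefore like to know which covariance functions they can have.

Schwab, Schlather and Potthoff \cite{SSP} treat these models jointly. Their cells are generated by $N$ independent copies of a random closed set $B$, and their values are sums of i.i.d.\ variables, independent of the sets. Under a combinatorial hypothesis on these sums, their main result \cite[Theorem 1]{SSP} expresses the first two moments of the field through $P(x\in B)$ and $P(x,y\in B)$. It yields many correlation functions on subsets of $\R^d$ and on the sphere, but it does not describe the set of all those that can occur.

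Related realizability questions have mostly been studied for fields with restricted values. Emery, Lantu\'ejoul, Mery and Maleki \cite{ELMM} represent indicator variograms as mixtures of variograms of Gaussian excursion sets. Emery and Lantu\'ejoul \cite{EL} characterize the non-centered covariances of fields with values in a given closed set by inequalities over all finite point configurations. These results do not involve the shape of the cells, and for real values they reduce to positive definiteness. Every continuous isotropic covariance on the sphere can be simulated by turning arcs \cite{AEL}, but the realizations are then smooth. In the other direction, sharp interfaces are known to produce a spectral decay of order $\|\omega\|^{-d-1}$. This is Porod's law in scattering theory \cite{DAB}; see \cite{BCT} for the average decay of Fourier transforms of polyhedra and other sets.

In section \ref{sec:model} we first remove the hypothesis of \cite[Theorem 1]{SSP} and add a converse. If the values are independent of the sets and $P(x\in B)$ is constant, the correlation functions are precisely the probability generating functions of the correlation function of $\1_B$. We then keep the mosaic of \cite{SSP}, with any unbounded law for $N$, and allow the values to depend on the sets. On every space $M$, attainability now depends only on the reproducing kernel Hilbert space of the covariance function.

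Sections \ref{sec:Rd} and \ref{sec:sphere} turn this principle into necessary and sufficient conditions for continuous isotropic covariance functions in dimension $d\geq2$. They cover uniform half-spaces on all balls of $\R^d$, uniformly centered caps whose radius has a density, and hemispheres. Roughly speaking, a lower bound of Porod type is the only obstruction. For instance, a Poisson number of caps, with any positive mean, carries fields with the hole effect correlation $e^{-\theta/c}\cos\theta$ and fields with compactly supported correlations. The covariance is reproduced exactly by a single mosaic, without a limit theorem. The fields have finite variance, and we claim nothing about their higher moments. Section \ref{sec:torus} gives a sufficient condition on the torus and the cylinder.

\section{The Model}\label{sec:model}

Let $M$ be a second countable locally compact Hausdorff space and let $B,B_1,B_2,\dots$ be i.i.d.\ random closed sets in $M$. Let $N$ be an $\N_0$-valued random variable independent of them. We write $\cP_n$ for the power set of $\{1,\dots,n\}$, and for $I\in\cP_n$ we define the cell
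\[
C_{n,I}=\bigl\{x\in M:\ \{i\leq n:x\in B_i\}=I\bigr\}.
\]
Given real random variables $V_{n,I}$, a \emph{mosaic random field} is a field
\begin{equation}\label{eq:field}
Z(x)=\sum_{I\in\cP_N}V_{N,I}\,\1_{x\in C_{N,I}},\qquad x\in M,
\end{equation}
with $\E Z(x)^2<\infty$ for all $x$. We call $Z$ \emph{blind} if $N$, $(B_i)$ and $(V_{n,I})$ are independent. The values on different cells may be dependent in any way. Put $p_x=P(x\in B)$ and $p_{xy}=P(x,y\in B)$.

Our first result rests on the Hoeffding or biased Fourier--Walsh expansion (e.g., \cite[Chapter 8]{OD}). For $S,I\in\cP_n$ and $p\in[0,1]$ let, with $0^0=1$,
\[
e_{n,S,I}(p)=(-1)^{|S\setminus I|}p^{|I\setminus S|}(1-p)^{n-|I\cup S|},\qquad
\Delta_{n,S}(p)=\sum_{I\in\cP_n}e_{n,S,I}(p)V_{n,I}.
\]

\begin{theorem}\label{thm:blind}
Every blind mosaic random field satisfies $\E Z(x)=\E\Delta_{N,\emptyset}(p_x)$ and
\begin{equation}\label{eq:moment}
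\E Z(x)Z(y)=\E\sum_{S\in\cP_N}(p_{xy}-p_xp_y)^{|S|}\,\Delta_{N,S}(p_x)\,\Delta_{N,S}(p_y).
\end{equation}
Suppose that $p_x=p\in(0,1)$ for all $x$, and let $\rho_B(x,y)=(p_{xy}-p^2)/(p-p^2)$. For a given law of $N$, the correlation functions of the blind fields with positive variance are exactly the functions
\begin{equation}\label{eq:pgf}
\sum_{k\geq0}\pi_k\,\rho_B(x,y)^k,
\end{equation}
where $\pi_k\geq0$, $\sum_k\pi_k=1$, and $\pi_k=0$ whenever $P(N\geq k)=0$.
\end{theorem}

\begin{proof}
The polynomial $\sum_IV_{n,I}\prod_{i\in I}t_i\prod_{i\notin I}(1-t_i)$ is affine in each of $t_1,\dots,t_n$. Its mixed derivative in the variables $t_i$, $i\in S$, equals $\Delta_{n,S}(p)$ at $(p,\dots,p)$. Taylor's formula at the point $t_i=\1_{x\in B_i}$ therefore gives
\[
Z(x)=\sum_{S\in\cP_N}\Delta_{N,S}(p_x)\prod_{i\in S}(\1_{x\in B_i}-p_x).
\]
Condition on $N$ and $(V_{n,I})$. The factors for different $i$ are centered and independent, so only $S=\emptyset$ contributes to the mean. In the product $Z(x)Z(y)$ only pairs of equal sets $S$ contribute. This proves the two formulae.

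If $p_x\equiv p$, the covariance function is $\sum_ka_k\rho_B^k$, where
\[
a_0=\V\Delta_{N,\emptyset}(p),\qquad a_k=(p-p^2)^k\,\E\sum_{S\in\cP_N,\,|S|=k}\Delta_{N,S}(p)^2\quad(k\geq1).
\]
These numbers are nonnegative and add up to $\V Z(x)$, whence \eqref{eq:pgf}. Conversely, given $(\pi_k)$, take i.i.d.\ symmetric signs $\sigma_k$, independent of $N$ and $(B_i)$. The blind field
\[
Z(x)=\sum_{k=0}^N\sigma_k\Bigl(\frac{\pi_k}{P(N\geq k)}\Bigr)^{1/2}\prod_{i=1}^k\frac{\1_{x\in B_i}-p}{\sqrt{p-p^2}}
\]
is centered and has covariance function \eqref{eq:pgf}.
\end{proof}

The model of \cite{SSP} is the blind field with $V_{n,I}=\sum_{j\in\I_I}U_{g(I),j}$. Here the $U_{i,j}$ are i.i.d.\ copies of a square integrable variable $U$, the map $g$ has values in $\N$, and the finite sets $\I_I\subset\N$ may depend on $n$. Theorem 1 of \cite{SSP} requires $|\I_I\cap\I_J|$ to be a function of $n$, $|I\cap J|$ and $|I\bigtriangleup J|$. This is not needed.

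\begin{corollary}
Consider the model of \cite{SSP} with arbitrary $g$ and $(\I_I)$, and with finite second moments. Then
\[
\E Z(x)Z(y)=\sum_{n\geq0}P(N=n)\sum_{S,I,J\in\cP_n}(p_{xy}-p_xp_y)^{|S|}\,e_{n,S,I}(p_x)\,e_{n,S,J}(p_y)\,m_{I,J},
\]
where $m_{I,J}=(\E U)^2|\I_I||\I_J|+\V U\,|\I_I\cap\I_J|\,\1_{g(I)=g(J)}$. If $p_x\equiv1/2$ and $g$, $(\I_I)$, $U$ and $N$ vary, the correlation functions of this model are exactly the functions $\psi(\rho_B)$ with a probability generating function $\psi$.
\end{corollary}

\begin{proof}
We have $\E V_{n,I}V_{n,J}=m_{I,J}$, so the formula follows from \eqref{eq:moment}. It remains to realize $\psi(t)=\sum_k\pi_kt^k$. Take $U=1$, so that $V_{n,I}=|\I_I|$. Choose the sets such that $V_{1,I}=0$, $V_{2,I}=2$ and $V_{k+2,I}=1+(-1)^{|I\cap\{1,\dots,k\}|}$ for $k\geq1$. Let $P(N=1)=P(N=2)=\pi_0/2$ and $P(N=k+2)=\pi_k$ for $k\geq1$. Then $Z-1$ is centered and has covariance function $\psi(\rho_B)$.
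\end{proof}

We now drop blindness. A \emph{cell function} is a field $\xi$ with finite second moments of the form \eqref{eq:field}, with $N$ replaced by an $\N_0$-valued variable $T$ that may depend on the sets and the values. Let $\cK(B)$ be the class of all kernels $\E\xi(x)\xi(y)$ of cell functions. It contains $1$ and $p_{xy}$. We call its members \emph{attainable}, for the following reason.

\begin{lemma}\label{lem:class}
Suppose that $P(N\geq n)>0$ for all $n$. Then the covariance functions of the fields \eqref{eq:field} are exactly the members of $\cK(B)$. The class $\cK(B)$ is closed under nonnegative multiples and pointwise convergent countable sums.
\end{lemma}

\begin{proof}
Countably many independent sequences of copies of $B$ can be enumerated as a single sequence. Hence a random finite linear combination of independent cell functions is again a cell function, provided it is square integrable. If $Z'$ is an independent copy of $Z$, the kernel of $(Z-Z')/\sqrt2$ is the covariance function of $Z$, which thus lies in $\cK(B)$.

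Conversely, let $\xi$ be a cell function, and take $N$ and a symmetric sign $\sigma$ independent of each other and of everything else. With $q(n)=P(N\geq n)$, the field $\sigma\,q(T)^{-1/2}\1_{N\geq T}\,\xi$ is of the form \eqref{eq:field}. It is centered and has the same kernel as $\xi$.

Finally, let $\xi_1,\xi_2,\dots$ be independent cell functions with summable kernels, and let $L$ be independent of them with $P(L=k)=2^{-k}$. The kernel of $2^{L/2}\xi_L$ is the sum of their kernels.
\end{proof}

Let $\cH(K)$ be the reproducing kernel Hilbert space of a positive definite kernel $K$. We write $K_0\preceq K$ if $K-K_0$ is positive definite. We use three standard facts \cite{Aro}.
\begin{itemize}
\item[(R1)] $\cH(K_0)\subseteq\cH(K)$ holds if and only if $\epsilon K_0\preceq K$ for some $\epsilon>0$. The inclusion is then continuous.
\item[(R2)] $K(x,y)=\sum_kh_k(x)h_k(y)$ for every orthonormal basis $(h_k)$ of $\cH(K)$.
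\item[(R3)] If $K(x,y)=\E\xi(x)\xi(y)$, then $w\mapsto\E[w\,\xi(\cdot)]$ is a contraction of $L^2(P)$ onto $\cH(K)$. It is isometric on the closed span of the variables $\xi(x)$.
\end{itemize}

The next proof starts from the Monte Carlo sums of Maurey and Barron \cite{Bar}. We arrange that their error kernel is a multiple of a fixed kernel, so that it can be absorbed and the approximation becomes an identity.

\begin{theorem}\label{thm:rkhs}
Let $K_0\in\cK(B)$ and let $K$ be a positive definite kernel on $M$. Suppose that some closed subspace of finite codimension in $\cH(K_0)$ is a dense subspace of $\cH(K)$. Then $K\in\cK(B)$. In particular, whether $K$ is attainable depends only on the set $\cH(K)$.
\end{theorem}

\begin{proof}
Let $\xi$ be a cell function with kernel $K_0$. We first remove the codimension $q$. Let $h_1,\dots,h_q$ be an orthonormal basis of the orthogonal complement of the given subspace. By (R3), $h_i=\E[w_i\xi]$ with orthonormal variables $w_i$. Form a square matrix whose columns are $q+1$ independent copies of $(\xi(x),w_1,\dots,w_q)^\top$, and let $\xi'(x)$ be its determinant divided by $\sqrt{(q+1)!}$. Expansion along the first row shows that $\xi'$ is a cell function. Expanding both determinants and using independence (Andr\'eief's identity) gives
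\[
\E\xi'(x)\xi'(y)=\det\begin{pmatrix}K_0(x,y)&h(x)^\top\\ h(y)&\mathrm{Id}_q\end{pmatrix}=K_0(x,y)-\sum_{i=1}^qh_i(x)h_i(y),
\]
where $h=(h_1,\dots,h_q)^\top$. This is the reproducing kernel of the subspace. We may therefore assume that $\cH(K_0)$ itself is a dense subspace of $\cH(K)$.

Let $\mathcal D$ be the space of all functions $h=\E[w\xi]$ with bounded $w$. We claim that
\begin{equation}\label{eq:rankone}
h(x)h(y)+\delta K_0(x,y)\in\cK(B)\qquad\text{for all }h\in\mathcal D,\ \delta>0.
\end{equation}
Suppose that $|w|\leq A$. By an additional randomization we obtain a variable $W\in\{-A,A\}$ whose conditional mean given $(\xi,w)$ is $w$. For independent copies $(W_i,\xi_i)$ of $(W,\xi)$, the cell function $(n(n-1))^{-1/2}\sum_{i=1}^nW_i\xi_i$ has the kernel
\[
h(x)h(y)+\frac{A^2}{n-1}K_0(x,y).
\]
Choosing $n$ large and adding a multiple of $K_0$ proves \eqref{eq:rankone}.

By (R1) there is $\epsilon>0$ with $2\epsilon K_0\preceq K$. The kernel $K'=K-\epsilon K_0$ satisfies $K/2\preceq K'\preceq K$, so $\cH(K')=\cH(K)$ with equivalent norms. The space $\mathcal D$ is dense in $\cH(K_0)$ by (R3), and hence in $\cH(K')$. These spaces are separable, because the sets, the values and $T$ generate a countably generated $\sigma$-algebra. The Gram--Schmidt process thus yields an orthonormal basis $(h_k)$ of $\cH(K')$ inside $\mathcal D$. We may assume $K\neq0$, so that this basis is not empty. Choose $\epsilon_k>0$ with sum $\epsilon$. By (R2),
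\[
K(x,y)=\sum_k\bigl(h_k(x)h_k(y)+\epsilon_kK_0(x,y)\bigr),
\]
and the theorem follows from \eqref{eq:rankone} and Lemma \ref{lem:class}.
\end{proof}

Our necessary conditions come from the jumps of a realization $f=v(\1_{B_1},\dots,\1_{B_n})$, where $v:\{0,1\}^n\to\R$. For $z\in\partial B_j$, let $J_j(z)$ be the value of $v$ with $j$-th argument $1$ minus its value with $j$-th argument $0$, the other arguments being $\1_{B_i}(z)$.

\begin{lemma}\label{lem:jump}
Let $d\geq2$. Let either $\Omega$ be an open ball of $\R^d$ and $B_1,\dots,B_n$ half-spaces with pairwise non-parallel boundaries, or $\Omega=\Sp^d$ and $B_1,\dots,B_n$ caps with radii in $(0,\pi)$ and pairwise distinct axes. If $f$ is not almost everywhere constant on $\Omega$, then some $J_j$ is a nonzero constant on a nonempty relatively open subset of $\Omega\cap\partial B_j$.
\end{lemma}

\begin{proof}
Remove from $\Omega$ the sets $\partial B_i\cap\partial B_j$, $i\neq j$. They are closed submanifolds of codimension at least two, so the remainder $\Omega'$ is connected and has full measure. Each $J_j$ is locally constant on $\Omega'\cap\partial B_j$. If all of them vanish there, $f$ is locally constant on $\Omega'$ and hence constant on $\Omega'$.
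\end{proof}

\section{Covariance Functions on Balls of $\R^d$}\label{sec:Rd}

Let $d\geq2$ and $M_a=\{x\in\R^d:\|x\|\leq a\}$. As in \cite{SSP} we take $B=\{z\in M_a:\langle z,X\rangle\geq R\}$, where $X$ and $R$ are independent and uniform on $\Sp^{d-1}$ and $[-a,a]$. By \cite[Proposition 1]{SSP},
\begin{equation}\label{eq:half}
p_{xy}=\tfrac12-c\,\|x-y\|
\end{equation}
with a constant $c=c(a,d)>0$. A function on $\R^d$ is called \emph{isotropic} if it depends only on the norm of its argument.

\begin{theorem}\label{thm:Rd}
Let $K$ be a continuous stationary covariance function on $\R^d$, $d\geq2$. Consider the following statements.
\begin{itemize}
\item[(a)] For every $a>0$, the kernel $K(x-y)$ is attainable on $M_a$.
\item[(b)] For every $a>0$ there is $\epsilon>0$ such that $K(x-y)-\epsilon e^{-\|x-y\|}$ is positive definite on $M_a$.
\end{itemize}
Then (b) implies (a). If $K$ is isotropic and not constant, (a) and (b) are equivalent.
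\end{theorem}

We need some notation and two lemmas. Put $\nu=(d+1)/2$, $[\omega]=(1+\|\omega\|^2)^{1/2}$ and $\varphi^\omega(x)=\varphi(x)e^{i\langle\omega,x\rangle}$. With $F$ the spectral measure of $K$, let
\[
\|\varphi\|_s^2=\int|\hat\varphi(\omega)|^2[\omega]^{2s}\,d\omega,\qquad
\cE(\varphi)=\iint K(x-y)\varphi(x)\overline{\varphi(y)}\,dx\,dy=\int|\hat\varphi|^2\,dF.
\]
Let $\mathcal T_a$ be the space of smooth complex functions supported in $M_a$. The spectral density of $e^{-\|x\|}$ is proportional to $[\omega]^{-2\nu}$. Since the kernels are continuous, (b) thus says that for every $a$ there is $\epsilon>0$ with $\cE(\varphi)\geq\epsilon\|\varphi\|_{-\nu}^2$ on $\mathcal T_a$. The first lemma is a compactness argument of a kind familiar from elliptic theory.

\begin{lemma}\label{lem:compact}
Statement (b) holds if for every $a$ there is $c_a<\infty$ such that
\begin{equation}\label{eq:garding}
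\|\varphi\|_{-\nu}^2\leq c_a\bigl(\cE(\varphi)+\|\varphi\|_{-\nu-1}^2\bigr),\qquad\varphi\in\mathcal T_a.
\end{equation}
\end{lemma}

\begin{proof}
Otherwise there are $a$ and $\varphi_n\in\mathcal T_a$ with $\|\varphi_n\|_{-\nu}=1$ and $\cE(\varphi_n)\to0$. By Rellich's theorem, a subsequence converges in $\|\cdot\|_{-\nu-1}$ to a distribution $\varphi$ supported in $M_a$. By \eqref{eq:garding}, $\varphi\neq0$. The Fourier transforms converge pointwise, so Fatou's lemma gives $\hat\varphi=0$ $F$-almost everywhere. Hence $\cE$ vanishes on $\{\varphi*\psi:\psi\in\mathcal T_1\}\subseteq\mathcal T_{a+1}$. This space has infinite dimension, because $\hat\varphi$ is analytic and not identically zero. By \eqref{eq:garding}, the norms $\|\cdot\|_{-\nu}$ and $\|\cdot\|_{-\nu-1}$ are equivalent on it. This contradicts Rellich's theorem.
\end{proof}

\begin{lemma}\label{lem:porod}
Let $K$ be isotropic and not constant, and assume (a). Let $\mathcal X$ be a set of nonzero $C^1$ functions supported in $M_a$ that is compact in the $C^1$ norm. Then
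\[
\liminf_{\|\omega\|\to\infty}\ \inf_{\chi\in\mathcal X}\ \|\omega\|^{d+1}\cE(\chi^\omega)>0.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $e$. By isotropy and compactness it suffices to prove that $\liminf_n\tau_n^{d+1}\cE(\chi_n^{\tau_ne})>0$ whenever $\tau_n\to\infty$ and $\chi_n\to\chi\neq0$ in $C^1$, with supports in $M_a$. Let $\xi$ be a cell function on $M_{2a+1}$ with kernel $K(x-y)$. For a realization $f$ of $\xi$ and $(t,\Theta)\in M_{a+1}\times SO(d)$ put
\[
I_n(t,\Theta)=\int f(z)\,\chi_n\bigl(\Theta^{-1}(z-t)\bigr)\,e^{i\tau_n\langle\Theta e,z\rangle}\,dz.
\]
Then $\E|I_n(t,\Theta)|^2=\cE(\chi_n^{\tau_ne})$ for every $(t,\Theta)$.

Since $K$ is continuous and not constant, it is not constant near the origin. So with positive probability $f$ is not almost everywhere constant on the unit ball. Almost surely, its boundary hyperplanes $P_j=\{\langle z,u_j\rangle=r_j\}$ are pairwise non-parallel. By Fatou's lemma it is enough to show, for each such $f$, that
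\begin{equation}\label{eq:pathwise}
\liminf_{n\to\infty}\tau_n^{d+1}\int_{M_{a+1}}\int_{SO(d)}|I_n(t,\Theta)|^2\,d\Theta\,dt>0.
\end{equation}

By Lemma \ref{lem:jump} we may assume that $J_1$ is a nonzero constant near a point $z_0\in P_1$ with $\|z_0\|<1$. Choose $x_0$ with $\chi(x_0)\neq0$ and $\Theta_0$ with $\Theta_0e=u_1$. Put $t_0=z_0-\Theta_0x_0$, so that $\|t_0\|<a+1$, and let $\tilde\chi(z)=\chi(\Theta_0^{-1}(z-t_0))$. The function $J_1\tilde\chi$ is not almost everywhere zero on $P_1$. Hence there is $\eta\perp u_1$ with
\[
L:=\Bigl|\int_{P_1}J_1(z)\,\tilde\chi(z)\,e^{i\langle\eta,z\rangle}\,dz\Bigr|>0.
\]

Suppose that $t_n\to t_0$, $\Theta_n\to\Theta_0$ and $\tau_n(v_n-u_1)\to\eta$, where $v_n=\Theta_ne$. The functions $\tilde\chi_n(z)=\chi_n(\Theta_n^{-1}(z-t_n))$ converge to $\tilde\chi$ in $C^1$. The divergence theorem on each cell gives
\[
-i\tau_nI_n(t_n,\Theta_n)=\int f\,(\partial_{v_n}\tilde\chi_n)\,e^{i\tau_n\langle v_n,z\rangle}dz+\sum_j\langle v_n,u_j\rangle\int_{P_j}J_j\,\tilde\chi_n\,e^{i\tau_n\langle v_n,z\rangle}dz.
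\]
The first term tends to zero by the Riemann--Lebesgue lemma. So do the terms with $j\neq1$, because the projection of $\tau_nv_n$ onto $u_j^\perp$ tends to infinity. On $P_1$ the phase is $\tau_nr_1+\langle\tau_n(v_n-u_1),z\rangle$. Consequently $\tau_n|I_n(t_n,\Theta_n)|\to L$.

The same holds along subsequences. Hence there is $\delta>0$ such that, for all large $n$, we have $\tau_n|I_n|\geq L/2$ on the set where
\[
\|t-t_0\|\leq\delta,\qquad\|\Theta-\Theta_0\|\leq\delta,\qquad\|\tau_n(\Theta e-u_1)-\eta\|\leq\delta.
\]
The point $u_1+\eta/\tau_n$ is within $O(\tau_n^{-2})$ of the unit sphere. So for large $n$ the last condition holds for all $\Theta e$ in a cap of radius $\delta/(2\tau_n)$, and these caps shrink to $u_1$. As $\Theta\mapsto\Theta e$ is a submersion, the set has measure at least a constant times $\tau_n^{-(d-1)}$. This proves \eqref{eq:pathwise}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Rd}]
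Assume (b), fix $a$, and regard all kernels as kernels on $M_a$. Let $K_0=p_{xy}=(1+\rho_B)/4$. By \eqref{eq:half} with $\mu=1/(4c)$, and since all powers of $\rho_B$ are positive definite,
\[
e^{-\|x-y\|}=e^{-\mu}e^{\mu\rho_B}\succeq e^{-\mu}(1+\mu\rho_B)\succeq4e^{-\mu}\min(1,\mu)\,K_0.
\]
Thus $\cH(K_0)\subseteq\cH(K)$ by (b) and (R1).

The space $\cH(K)$ is the image of the Hermitian functions $\gamma\in L^2(F)$ under the contraction $\gamma\mapsto\int e^{i\langle\omega,\cdot\rangle}\gamma(\omega)F(d\omega)$. Compactly supported $\gamma$ give smooth functions. Hence the restrictions of real functions $h\in C_c^\infty(\R^d)$ include a dense subset of $\cH(K)$. For such $h$, Fourier inversion in polar coordinates gives $h(x)=\E\,g(X,\langle x,X\rangle)$, where $g(u,s)$ is a constant multiple of
\[
\operatorname{Re}\int_0^\infty\hat h(\tau u)\,e^{i\tau s}\tau^{d-1}\,d\tau.
\]
The variable $w=2a\,\partial_sg(X,R)+2\,\E g(X,-a)$ is bounded. Integrating over $R$ and using $p_x=1/2$, we find $\E[w\1_{x\in B}]=h(x)$ on $M_a$. So $h\in\cH(K_0)$ by (R3). Therefore $\cH(K_0)$ is dense in $\cH(K)$, and Theorem \ref{thm:rkhs} gives (a).

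Now let $K$ be isotropic and not constant, and assume (a). We verify \eqref{eq:garding} by localizing in frequency and discarding the pieces with large derivatives, in the spirit of \cite{Kov}. Let $s=d+1$ and $A>0$. The functions supported in $M_{a+1}$ with $\|\chi\|_0=1$ and $\|\chi\|_s\leq A$ form a compact set in $C^1$. By Lemma \ref{lem:porod} there are $\delta_A,\tau_A>0$ such that
\begin{equation}\label{eq:local}
\cE(\chi^\omega)\geq\delta_A[\omega]^{-2\nu}\bigl(\|\chi\|_0^2-A^{-2}\|\chi\|_s^2\bigr),\qquad\chi\in\mathcal T_{a+1},\ \|\omega\|\geq\tau_A.
\end{equation}
Indeed, the right side is negative if $\|\chi\|_s>A\|\chi\|_0$.

Fix $\kappa\in\mathcal T_1$ with $\|\kappa\|_0=1$. For $\varphi\in\mathcal T_a$ let $\chi_\omega=\varphi^{-\omega}*\kappa\in\mathcal T_{a+1}$. The Fourier transform of $(\chi_\omega)^\omega$ is $\hat\varphi(\zeta)\hat\kappa(\zeta-\omega)$, so that
\[
\int\cE\bigl((\chi_\omega)^\omega\bigr)\,d\omega=\cE(\varphi),\qquad
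\int[\omega]^{-2m}\|\chi_\omega\|_k^2\,d\omega\asymp\|\varphi\|_{-m}^2\quad(m,k\geq0).
\]
The second relation follows from Peetre's inequality $[\omega]\leq\sqrt2\,[\zeta][\zeta-\omega]$, used in both directions. Its constants depend only on $m$, $k$ and $\kappa$. Integrating \eqref{eq:local} over $\|\omega\|\geq\tau_A$ now gives
\[
\delta_A^{-1}\cE(\varphi)\geq(c_1-c_2A^{-2})\|\varphi\|_{-\nu}^2-c_3(1+\tau_A^2)\|\varphi\|_{-\nu-1}^2,
\]
with positive constants $c_1,c_2,c_3$ independent of $A$ and $\varphi$. For large $A$ this is \eqref{eq:garding}, and Lemma \ref{lem:compact} gives (b).
\end{proof}

\begin{corollary}
Let $K\neq0$ be a continuous stationary covariance function on $\R^d$, $d\geq2$, with spectral density $\phi$. If $\liminf\|\omega\|^{d+1}\phi(\omega)>0$ as $\|\omega\|\to\infty$, then (a) holds. If $K$ is isotropic and $\|\omega\|^{d+1}\phi(\omega)\to0$, then (a) fails.
\end{corollary}

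\begin{proof}
The first assumption implies \eqref{eq:garding}. Under the second, fix $0\neq\chi\in\mathcal T_1$ and split the integral $\cE(\chi^\omega)=\int|\hat\chi(\zeta-\omega)|^2\phi(\zeta)\,d\zeta$ at $\|\zeta\|=\|\omega\|/2$. Both parts are $o(\|\omega\|^{-d-1})$, so (a) would contradict Lemma \ref{lem:porod}.
\end{proof}

Thus the Mat\'ern covariance satisfies (a) exactly when its smoothness parameter is at most $1/2$. By Peetre's inequality, $e^{-\|x\|/c}K_1(x)$ satisfies (a) for every $c>0$ and every continuous stationary covariance function $K_1$. This includes compactly supported functions. Blind fields cannot produce these on large balls, since by \eqref{eq:pgf} and \eqref{eq:half} their correlation is real analytic in the distance on $(0,2a)$.

\section{Covariance Functions on $\Sp^d$}\label{sec:sphere}

Let $d\geq2$ and $\lambda=(d-1)/2$. As in \cite{SSP}, $B$ is the closed cap with uniformly distributed center $X$ and independent geodesic radius $R$. Norms and integrals on spheres refer to the uniform probability measure, and $\Pi_\ell$ is the projection onto the spherical harmonics of degree $\ell$. These form a space of dimension $D_\ell=O(\ell^{d-1})$.

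By Schoenberg's theorem \cite{Sch}, the continuous isotropic covariance functions are
\begin{equation}\label{eq:schoenberg}
K(x,y)=\sum_{\ell\geq0}b_\ell\,\frac{C_\ell^\lambda(\langle x,y\rangle)}{C_\ell^\lambda(1)},\qquad b_\ell\geq0,\quad\sum_\ell b_\ell<\infty,
\end{equation}
where $C^\lambda_\ell$ is the Gegenbauer polynomial. The addition theorem has two consequences. A cell function with kernel $K$ satisfies $b_\ell=\E\|\Pi_\ell\xi\|^2$. Moreover, $\cH(K)$ consists of the functions $f=\sum_{b_\ell>0}\Pi_\ell f$ with finite squared norm $\sum_{b_\ell>0}D_\ell\|\Pi_\ell f\|^2/b_\ell$.

\begin{theorem}\label{thm:sphere}
Let $d\geq2$ and let $K$ be given by \eqref{eq:schoenberg}.
\begin{itemize}
\item[(i)] Suppose that $R$ has a density on $(0,\pi)$. Then $K$ is attainable if and only if it is constant or $\liminf_{\ell\to\infty}\ell^2b_\ell>0$.
\item[(ii)] Suppose that $R=\pi/2$. Then $K$ is attainable if and only if each of the sequences $(\ell^2b_\ell)_{\ell=1,3,\dots}$ and $(\ell^2b_\ell)_{\ell=2,4,\dots}$ either vanishes identically or has a positive lower limit.
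\end{itemize}
\end{theorem}

For $\mu>0$ let $q_n^\mu$ be the positive multiple of $C_n^\mu$ with $\int_0^\pi q_n^\mu(\cos\theta)^2\sin^{2\mu}\theta\,d\theta=1$. By Rodrigues' formula, for $n\geq1$,
\[
Q_n^\mu(\theta):=\sqrt{n(n+2\mu)}\int_0^\theta q_n^\mu(\cos t)\sin^{2\mu}t\,dt=\sin^{2\mu+1}\theta\;q_{n-1}^{\mu+1}(\cos\theta).
\]
Fix $\mu$. The classical estimates \cite[Theorems 7.32.2 and 8.21.8]{Sze} show that $Q_n^\mu(\theta)$ is bounded uniformly in $n$ and $\theta$, and that
\begin{equation}\label{eq:darboux}
Q_n^\mu(\theta)=\sqrt{2/\pi}\,\sin^\mu\theta\,\sin\bigl((n+\mu)\theta-\mu\pi/2\bigr)+o(1)
\end{equation}
as $n\to\infty$, uniformly on compact subsets of $(0,\pi)$.

For a continuous function $\rho$ on $[0,\pi]$, let $b_\ell(\rho)$ be the coefficients, of any sign, in the expansion \eqref{eq:schoenberg} of $\rho(\arccos\langle x,y\rangle)$. Part (i) of the next proposition is the averaging over radii known from the theory of cap discrepancy \cite{Beck}.

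\begin{proposition}\label{prop:coeff}
(i) If $R$ has a density, the coefficients $\beta_\ell$ of the kernel $p_{xy}$ are all positive, and $\ell^2\beta_\ell$ has a positive finite limit.

(ii) There is $\kappa_d>0$ such that every $\rho\in C^\infty[0,\pi]$ satisfies
\[
\ell^2b_\ell(\rho)=\kappa_d\bigl(-\rho'(0)+(-1)^\ell\rho'(\pi)\bigr)+o(1).
\]
\end{proposition}

\begin{proof}
(i) Clearly $\beta_0>0$. For $\ell\geq1$, the function $\Pi_\ell\1_B$ is zonal about $X$. Hence $\beta_\ell=\E\|\Pi_\ell\1_B\|^2$ equals $\E Q_\ell^\lambda(R)^2/(\ell(\ell+2\lambda))$ times a positive constant depending only on $d$. This is positive, since $Q^\lambda_\ell$ has finitely many zeros in $[0,\pi]$. By \eqref{eq:darboux}, dominated convergence and the Riemann--Lebesgue lemma, $\E Q_\ell^\lambda(R)^2\to\pi^{-1}\E\sin^{2\lambda}R$.

(ii) Let $s(\theta)=-2\sin(\theta/2)$ and $s^*(\theta)=s(\pi-\theta)$. If $\cos R$ is uniform on $[-1,1]$, then \eqref{eq:half} in $\R^{d+1}$ shows that $p_{xy}=1/2+c\,s(\theta)$. So $\ell^2b_\ell(s)\to\kappa_d>0$ by (i), and $b_\ell(s^*)=(-1)^\ell b_\ell(s)$. Write
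\[
\rho=-\rho'(0)\,s+\rho'(\pi)\,s^*+\rho_0.
\]
Then $\rho_0'(0)=\rho_0'(\pi)=0$, so that $\rho_1=\rho_0''+(d-1)\cot\theta\,\rho_0'$ belongs to $C^\infty[0,\pi]$. Two integrations by parts give $b_\ell(\rho_1)=-\ell(\ell+d-1)\,b_\ell(\rho_0)$.

Consequently, if $b_\ell=O(\ell^\alpha)$ for all functions in $C^\infty[0,\pi]$, the same is true with the exponent $\max(\alpha-2,-2)$. Starting from the trivial bound $O(D_\ell)$, we reach the exponent $-2$. Applied to $\rho_1$, this gives $b_\ell(\rho_0)=O(\ell^{-4})$, and the claim follows.
\end{proof}

The necessity in Theorem \ref{thm:sphere} requires a lower bound for each single degree, whatever the cell values are. We say that caps with centers $u_i$ and radii $r_i\in(0,\pi)$ are in \emph{general position} if $u_i\neq\pm u_j$ and $\pm u_i\notin\partial B_j$ for $i\neq j$. This holds almost surely in both parts of the theorem.

\begin{lemma}\label{lem:degree}
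Let $f=v(\1_{B_1},\dots,\1_{B_n})$ for caps in general position, and suppose that $f$ is not almost everywhere constant. Then there are $j\leq n$, $m\in\N_0$ and $c>0$ such that, as $\ell\to\infty$,
\[
\ell\,\|\Pi_\ell f\|\geq c\,\bigl|\sin\bigl((\ell+\lambda)r_j-(m+\lambda)\pi/2\bigr)\bigr|-o(1).
\]
\end{lemma}

\begin{proof}
Take $j$ from Lemma \ref{lem:jump}, say $j=1$. We use the coordinates $z=u_1\cos\theta+\omega\sin\theta$, where $\omega$ runs through the unit sphere $\Sp^{d-1}$ of $u_1^\perp$. Regarded as a function of $\omega$, $J_1$ is not almost everywhere zero. So there is a real spherical harmonic $Y$ on $\Sp^{d-1}$, of some degree $m$, with $\int J_1Y\,d\omega\neq0$. For $k=0,1$ put
\[
f_k=v(k,\1_{B_2},\dots,\1_{B_n}),\qquad\Phi_k(\theta)=\int f_k(\theta,\omega)Y(\omega)\,d\omega.
\]

We first show that $\Phi_k$ is locally absolutely continuous on $(0,\pi)$. For $i\geq2$ let $u_i$ have coordinates $(\theta_i,\omega_i)$. The section of $B_i$ at level $\theta$ is $\{\omega:\langle\omega,\omega_i\rangle\geq t_i(\theta)\}$, where
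\[
t_i(\theta)=\frac{\cos r_i-\cos\theta_i\cos\theta}{\sin\theta_i\sin\theta},\qquad
t_i'(\theta)=\frac{\cos\theta_i-\cos r_i\cos\theta}{\sin\theta_i\sin^2\theta}.
\]
Let $\Lambda$ be the distribution function of a coordinate on $\Sp^{d-1}$. It is absolutely continuous because $d\geq2$. The sections of each $B_i$ are nested, so
\[
|\Phi_k(\theta)-\Phi_k(\theta')|\leq2\,\|v\|_\infty\|Y\|_\infty\sum_{i\geq2}\bigl|\Lambda(t_i(\theta))-\Lambda(t_i(\theta'))\bigr|.
\]
Each $t_i$ is smooth and has at most two intervals of monotonicity. Hence $\Lambda\circ t_i$ is locally absolutely continuous, and so is $\Phi_k$.

By general position, $f_k$ is constant near $u_1$ and near $-u_1$. So $\Phi_k$ is constant near $0$ and near $\pi$, and it vanishes there if $m\geq1$. It follows that, for almost all $\theta$,
\[
G(\theta):=\sin^{-m}\theta\int f(\theta,\omega)Y(\omega)\,d\omega=\gamma\,\1_{\theta\leq r_1}+\Psi(\theta).
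\]
Here $\Psi$ is absolutely continuous on $[0,\pi]$ and constant near both endpoints, and $\gamma=\sin^{-m}r_1\int J_1Y\,d\omega\neq0$.

Let $\mu=m+\lambda$ and $\ell>m$. The function $Y_\ell=\sin^m\theta\;q_{\ell-m}^\mu(\cos\theta)\,Y(\omega)$ is a spherical harmonic of degree $\ell$ on $\Sp^d$ \cite[Section 1.5]{DX}, and its norm does not depend on $\ell$. Up to a positive factor independent of $\ell$, the inner product of $f$ and $Y_\ell$ is
\[
\int_0^\pi G(\theta)\,q_{\ell-m}^\mu(\cos\theta)\sin^{2\mu}\theta\,d\theta
=\frac{\gamma\,Q_{\ell-m}^\mu(r_1)-\int_0^\pi\Psi'(\theta)\,Q_{\ell-m}^\mu(\theta)\,d\theta}{\sqrt{(\ell-m)(\ell-m+2\mu)}}.
\]
The last integral tends to zero by \eqref{eq:darboux} and the Riemann--Lebesgue lemma. Applying \eqref{eq:darboux} at $r_1$, together with the Cauchy--Schwarz inequality, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
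We begin with sufficiency. Let $K_0\in\cK(B)$ be isotropic with coefficients $\beta_\ell$. Suppose that $\{\ell:b_\ell>0\}$ is a cofinite subset of $\{\ell:\beta_\ell>0\}$ on which $\beta_\ell/b_\ell$ is bounded. Consider the functions $f\in\cH(K_0)$ with $\Pi_\ell f=0$ whenever $b_\ell=0$. They form a closed subspace of finite codimension, which is contained in $\cH(K)$. It is dense there, as it contains all harmonics of the degrees with $b_\ell>0$. So $K$ is attainable by Theorem \ref{thm:rkhs}.

In case (i), Proposition \ref{prop:coeff}(i) allows the choice $K_0=p_{xy}$, and constants are always attainable.

In case (ii) we have $\rho_B=1-2\theta/\pi=(2/\pi)\arcsin\langle x,y\rangle$, where $\theta$ is the distance of $x$ and $y$. Both $\rho_B$ and $\rho_B^2$ are attainable by Theorem \ref{thm:blind}, and their coefficients are $O(\ell^{-2})$ by Proposition \ref{prop:coeff}(ii). The power series of $\arcsin t$ has positive coefficients at all odd powers, and that of its square at all positive even powers. The kernel $\langle x,y\rangle^k$ has nonnegative Schoenberg coefficients. They vanish unless $k-\ell$ is even, and the one with $\ell=k$ is positive. So we may use $K_0=\rho_B$ for the odd part of $K$, and $K_0=\rho_B^2$ for its even part minus $b_0$, whenever these parts are nonzero. By Lemma \ref{lem:class} the sum of the two parts and $b_0$ is attainable.

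For necessity let $\xi$ be a cell function with kernel $K$. In case (i), suppose that $\liminf\ell^2b_\ell=0$. Choose degrees $\ell_k\to\infty$ with $\sum_k\ell_k^2b_{\ell_k}<\infty$. Then $\ell_k\|\Pi_{\ell_k}\xi\|\to0$ almost surely. For $m\in\N_0$ let $A_m$ be the set of all $r\in(0,\pi)$ with
\[
\sin\bigl((\ell_k+\lambda)r-(m+\lambda)\pi/2\bigr)\to0.
\]
We argue as in the Cantor--Lebesgue theorem. The integral of the squared sine over $A_m$ tends to zero by dominated convergence, and to half the measure of $A_m$ by the Riemann--Lebesgue lemma. So $A_m$ is a null set, and almost surely no radius $R_j$ lies in any $A_m$. By Lemma \ref{lem:degree}, almost every realization of $\xi$ is then almost everywhere constant. Hence $b_\ell=0$ for all $\ell\geq1$.

In case (ii), the functions $\xi_\pm(x)=(\xi(x)\pm\xi(-x))/2$ are constant on the cells, apart from the boundary spheres. Suppose that $b_\ell>0$ for some odd $\ell$. Then with positive probability $\xi_-$ is not almost everywhere constant. For such a realization, Lemma \ref{lem:degree} gives
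\[
\ell\,\|\Pi_\ell\xi_-\|\geq c\,|\sin((\ell-m)\pi/2)|-o(1).
\]
The right side tends to $c$ along one parity class. This must be the odd class, since the left side vanishes for even $\ell$. For odd $\ell$ we have $\Pi_\ell\xi_-=\Pi_\ell\xi$, so Fatou's lemma gives $\liminf\ell^2b_\ell>0$ along the odd degrees. The even degrees $\ell\geq2$ are treated in the same way with $\xi_+$.
\end{proof}

Combined with Proposition \ref{prop:coeff}(ii), the theorem gives a test that needs no expansion.

\begin{corollary}
Let $d\geq2$ and let $R$ have a density. A non-constant isotropic correlation function on $\Sp^d$ given by $\rho\in C^\infty[0,\pi]$ is attainable if and only if $\rho'(0)+|\rho'(\pi)|<0$.
\end{corollary}

Table \ref{tab} lists some examples. The function $\rho_0$ in the second row may be compactly supported. The last row shows that slow decay of the coefficients on average is not sufficient.

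\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Correlation function on $\Sp^d$ & $R$ has a density & $R=\pi/2$\\
\hline
1. $e^{-\theta/c}\cos\theta$ & yes & yes\\
2. $e^{-\theta/c}\rho_0(\theta)$ & yes & yes\\
3. $1-2\theta/\pi$ & no & yes\\
4. $b_\ell\propto(c^2+\ell^2)^{-\alpha-1/2}$ & iff $\alpha\leq1/2$ & iff $\alpha\leq1/2$\\
5. $b_\ell\propto(1+\ell)^{-3/2}\,\1_{\ell\notin\{2,4,8,\dots\}}$ & no & no\\
\hline
\end{tabular}
\caption{Attainability by caps for $d\geq2$. Here $c,\alpha>0$, and $\rho_0\in C^\infty[0,\pi]$ is any isotropic correlation function on $\Sp^d$ with $\rho_0'(0)=\rho_0'(\pi)=0$.}\label{tab}
\end{table}

By Lemma \ref{lem:class}, Theorem \ref{thm:sphere} describes the fields \eqref{eq:field} for every unbounded $N$. It does so for no bounded $N$. Indeed, if $N\leq n$, then $\xi=(Z-Z')/\sqrt2$ takes at most $4^n$ values. A coordinate on $\Sp^d$ has a law without atoms, and so it has positive $L^2$ distance from the set of all such functions. Hence $\|\xi-\Pi_1\xi\|^2\geq\delta\|\Pi_1\xi\|^2$ for some $\delta=\delta(n,d)>0$. This forces $\sum_{\ell\neq1}b_\ell\geq\delta b_1$, which excludes some of the functions in Theorem \ref{thm:sphere}.

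\section{Torus and Cylinder}\label{sec:torus}

We finish with the remaining spaces considered in \cite{SSP}. Let $M=(\R/2\pi\mathbb Z)\times(\R/L\mathbb Z)$ be a flat torus. Let $B$ be a ball with uniform center and an independent diameter $D$ that has a density on $(0,a)$, where $a\leq\min(\pi,L)$. At a frequency $k\neq0$ of the dual lattice, the Fourier coefficient of $p_{xy}$ is a constant multiple of
\[
\|k\|^{-2}\,\E\bigl[D^2\,\mathsf J_1(\|k\|D/2)^2\bigr],
\]
where $\mathsf J_1$ is the Bessel function. These coefficients are positive, as is the one at $k=0$, and they are $O(\|k\|^{-3})$. The sufficiency proof of Theorem \ref{thm:sphere} therefore applies with characters in place of spherical harmonics. It shows that every continuous stationary covariance function whose Fourier coefficients satisfy $\liminf\|k\|^3b_k>0$ is attainable.

For $L=h+a$, the trace of $B$ on $\Sp^1\times[0,h]$ has the law of the random ball on the cylinder in \cite[Section 5]{SSP}. So the restrictions of these covariance functions are attainable on the cylinder. We do not prove a converse on either space.

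\end{document}
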